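# A SHORT PROOF OF THE FABER–MANTEUFFEL THEOREM FOR ORTHOGONAL ERROR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faber and Manteuffel determined the complex matrices that admit an $s$-term orthogonal error method, for all complex starting vectors, with respect to a given definite form that need not be Hermitian. We give a short, self-contained proof of their theorem. The starting vector $p$ is replaced by $(A-cI)p$, and the conclusion is read off by comparing powers of $c$ and $\bar c$.

**Key words.** conjugate gradient, orthogonal error method, short recursion, normal matrix

**AMS(MOS) subject classification.** 65F10

## 1. Introduction

The conjugate gradient method is economical because each new direction is obtained from a fixed number of earlier ones. Faber and Manteuffel showed that few matrices allow this, first for inner products [3] and then for every sesquilinear form on $\mathbb C^N$ that vanishes at no pair $(x,x)$ with $x\ne0$ [4, Theorem 10]. For such a form, the direction vectors obey an $s$-term recursion for every starting vector if and only if the minimal polynomial of $A$ has degree at most $s$, or the adjoint of $A$ is a polynomial in $A$ of degree at most $s-2$.

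Sufficiency is immediate. Necessity is harder because the iteration stops as soon as the Krylov space is exhausted, so the hypothesis says nothing about $A$ applied to the last direction. In [4] this is overcome by showing that the directions depend continuously on the starting vector, descending to invariant subspaces of dimension $s$, and then returning to the whole space. Liesen and Strakoš [7] clarified the role of the missing condition. The simplest earlier proofs known to us are the two of Faber, Liesen and Tichý [1], which are formulated for inner products. One again descends by continuity to small cyclic subspaces, and the other applies rotations to a Hessenberg matrix. The papers [2] and [6] treat the related problem of reduction to banded Hessenberg form, where the missing condition is part of the hypothesis.

In this paper we prove the theorem in the generality of [4], with no such descent and no rotations. The missing condition leaves one uncontrolled vector in a linear relation. For the starting vector $(A-cI)p$, that vector can be taken to be a polynomial in $\bar c$, whereas every other vector in the relation is a polynomial in $c$. This forces it to drop out.

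In § 2 we fix the definitions. In § 3 we prove the theorem. In § 4 we compare the argument with earlier ones.

This observation is, to our knowledge, new in this context, but several other ingredients are not. The use of a shifted starting vector to show that an operator commutes with $A$ comes from [1], where it is applied once the uncontrolled vector is absent. The sufficiency proof, the adjoint on an invariant subspace, and the calculation that excludes Jordan blocks come from [3] and [4]. The vector $u(c)$ below is the classical kernel polynomial (cf. Szegő [8]), and treating $c$ and $\bar c$ as independent is the usual polarization principle. We reprove whatever we use from these sources.

## 2. Orthogonal error recursions

Let $A$ and $B$ be complex $N\times N$ matrices, and write $[x,y]=\langle Bx,y\rangle=y^*Bx$. This form is linear in $x$ and conjugate linear in $y$. We assume throughout that it is *definite*:

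$$[x,x]\neq0\qquad\text{for every }x\ne0 .$$

No symmetry is assumed. A definite form is nondegenerate on every subspace $V$. In particular, each linear functional on $V$ equals $x\mapsto[x,u]$ for exactly one $u\in V$. The *right adjoint* $A^\dagger$ is defined by $[Ax,y]=[x,A^\dagger y]$ for all $x,y$. As in [4], $A$ is *normal* if $A^\dagger=q(A)$ for a polynomial $q$, and the least degree of such a $q$ is the *normal degree* $n(A)$. The zero polynomial has degree $-\infty$.

For $p\in\mathbb C^N$ put

$$V_i(p)=\operatorname{span}\{p,Ap,\dots,A^{i-1}p\},\qquad V_0(p)=\{0\},$$

and let $d(p)$ be the largest dimension of these spaces. Let $d(A)$ be the degree of the minimal polynomial of $A$. We use the standard fact that $d(A)=\max_p d(p)$ (cf. Gantmacher [5, Chap. VII]).

By nondegeneracy on $V_i(p)$, for $0\le i<d(p)$ there is a unique vector $p_i\in A^ip+V_i(p)$ such that

$$[p_i,x]=0\qquad\text{for every }x\in V_i(p). \tag{1}$$

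Thus $p_0=p$, and $p_0,\dots,p_i$ is a basis of $V_{i+1}(p)$. When $p$ is the initial residual, these are the direction vectors of the orthogonal error method. They satisfy

$$p_{i+1}=Ap_i-\sum_{j=0}^{i}\beta_{ij}p_j,\qquad 0\le i\le d(p)-2 .$$

This is an $s$-term recursion if $\beta_{ij}=0$ whenever $j+s-1\le i$. By (1), the $\beta_{ij}$ solve the nonsingular triangular system $\sum_{j\le k}\beta_{ij}[p_j,p_k]=[Ap_i,p_k]$, $0\le k\le i$. We thus arrive at the definition of [4]. For an integer $s\ge1$, we write $A\in OE(s,B)$ if, for every $p\in\mathbb C^N$,

$$[Ap_i,p_j]=0\qquad\text{whenever } j\ge 0 \text{ and } j+s-1\le i\le d(p)-2. \tag{2}$$

## 3. The class $OE(s,B)$

We first dispose of sufficiency.

**LEMMA 1.** *If $d(A)\le s$, or if $A^\dagger=q(A)$ with $\deg q\le s-2$, then $A\in OE(s,B)$.*

*Proof.* In the first case no indices satisfy the inequalities in (2). In the second, $q(A)p_j\in V_{j+s-1}(p)\subseteq V_i(p)$, so $[Ap_i,p_j]=[p_i,q(A)p_j]=0$ by (1). □

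The next lemma is the device that removes the uncontrolled vector.

**LEMMA 2.** *Let $u_0,\dots,u_{d-1}$ be a basis of a complex vector space $V$, and put $u(c)=\sum_j\bar c^{\,j}u_j$. Let $f_1,\dots,f_s$ be polynomials with coefficients in $V$, where $s<d$. If $f_1(c),\dots,f_s(c),u(c)$ are linearly dependent for all but finitely many $c\in\mathbb C$, then $f_1(c),\dots,f_s(c)$ are linearly dependent for every $c$.*

*Proof.* Identify $V$ with $\mathbb C^d$ and choose any $s+1$ rows. Let $\Delta_j(z)$ be the minor of the matrix $(f_1(z),\dots,f_s(z),u_j)$ in these rows. It is a polynomial in $z$, and by linearity in the last column,

$$\sum_j\Delta_j(c)\,\bar c^{\,j}=0$$

for all but finitely many $c$. The monomials $c^k\bar c^{\,j}=\rho^{k+j}e^{\mathrm i(k-j)\theta}$, where $c=\rho e^{\mathrm i\theta}$, are linearly independent on the exterior of any disk: compare first frequencies in $\theta$, then powers of $\rho$. Hence every $\Delta_j$ is zero.

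The rows were arbitrary, so $f_1(c),\dots,f_s(c),u_j$ are dependent for all $c$ and $j$. If $f_1(c),\dots,f_s(c)$ were independent for some $c$, their span would contain every $u_j$, contrary to $s<d$. □

For the next two lemmas, assume that $A\in OE(s,B)$ and $d=d(A)>s$. Fix an invariant subspace $V$ spanned by the Krylov sequence of a vector $p$ with $d(p)=d$. Call $y\in V$ a *generator* if $d(y)=d$. For a generator $y$, every vector of $V$ equals $f(A)y$ for exactly one polynomial $f$ of degree less than $d$. If $c$ is not an eigenvalue of $A$, then $A-cI$ maps generators to generators. Let $T:V\to V$ be the linear map defined by

$$[Ax,y]=[x,Ty]\qquad\text{for all }x,y\in V .$$

**LEMMA 3.** *Let $y$ be a generator, and let $u\in V$ be a nonzero vector with $[x,u]=0$ for all $x\in V_{d-1}(y)$. Then $Ty\in V_{s-1}(y)+\mathbb Cu$.*

*Proof.* Since $[u,u]\ne0$, the vector $u$ lies outside the hyperplane $V_{d-1}(y)$ of $V$. So $Ty=w+\gamma u$ with $w\in V_{d-1}(y)$. If $w=0$ we are done. Otherwise let $y_0,y_1,\dots$ be the direction vectors started from $y$, and write $w=\sum_{j\le i}a_jy_j$ with $a_i\ne0$ and $i\le d-2$. By (1) and the assumption on $u$,

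$$[Ay_i,y_0]=[y_i,Ty]=\bar a_i\,[y_i,y_i]\neq0 .$$

Now (2) gives $i\le s-2$, that is, $w\in V_{s-1}(y)$. □

**LEMMA 4.** *There is a polynomial $q$ of degree at most $s-2$ such that $T=q(A)$ on $V$.*

*Proof.* Let $p$ be any generator. Define the dual basis $u_0,\dots,u_{d-1}$ of $V$ by $[A^ip,u_j]=\delta_{ij}$ for $0\le i,j<d$, and put $u(c)=\sum_j\bar c^{\,j}u_j$. Then $u(c)\ne0$ and

$$[f(A)p,u(c)]=f(c)\qquad\text{whenever }\deg f<d. \tag{3}$$

Let $c$ not be an eigenvalue of $A$, and consider the generator $y=(A-cI)p$. Each vector of $V_{d-1}(y)$ has the form $f(A)p$ with $\deg f<d$ and $f(c)=0$. By (3), Lemma 3 applies with $u=u(c)$, so the $s+1$ vectors

$$y,\ Ay,\ \dots,\ A^{s-2}y,\ Ty,\ u(c)$$

are dependent. The first $s$ of them are polynomials in $c$, and so by Lemma 2 they are already dependent. The first $s-1$ are independent. Therefore

$$Ty=q_c(A)y,\qquad \deg q_c\le s-2. \tag{4}$$

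Write $Tp=q(A)p$ and $TAp=r(A)p$, where $q$ and $r$ have degree less than $d$. Since $Ty=TAp-cTp$, equation (4) becomes

$$r(z)-c\,q(z)=(z-c)\,q_c(z). \tag{5}$$

This is an identity of polynomials because both sides have degree less than $d$. Setting $z=c$ gives $r(c)=c\,q(c)$ for infinitely many $c$. Hence $r(z)=z\,q(z)$, and (5) reduces to $q=q_c$.

Thus $\deg q\le s-2$, and the polynomial that represents $T$ at a generator $p$ also represents it at $(A-cI)p$. Fixing $c$ and repeating, we find that $T$ and $q(A)$ agree on the vectors $(A-cI)^kp$, $0\le k<d$. These form a basis of $V$. □

The characterization now follows.

**THEOREM 5** (Faber and Manteuffel [4]). *Let $A$ and $B$ be complex $N\times N$ matrices, let $\langle B\cdot,\cdot\rangle$ be definite, and let $s\ge1$. Then $A\in OE(s,B)$ if and only if $d(A)\le s$, or $A$ is normal with respect to $\langle B\cdot,\cdot\rangle$ and $n(A)\le s-2$.*

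*Proof.* In view of Lemma 1, we may assume that $A\in OE(s,B)$ and $d=d(A)>s$. For each $p$ with $d(p)=d$, Lemma 4 provides a polynomial $q$ of degree at most $s-2$ such that

$$[Ax,y]=[x,q(A)y] \tag{6}$$

for all $x,y\in V=V_d(p)$. We show first that $q$ does not depend on $p$, and second that (6) holds on all of $\mathbb C^N$.

(I) Let $\lambda$ be a root of the minimal polynomial $(z-\lambda)g(z)$ of $A$. Then $v=g(A)p$ is a nonzero vector of $V$ with $Av=\lambda v$. Taking $x=y=v$ in (6) gives $q(\lambda)=\bar\lambda$. If $\lambda$ were also a root of $g$, we would have $v=(A-\lambda I)w$ for some $w\in V$, and then

$$[v,v]=[Aw,v]-\lambda[w,v]=[w,\bar\lambda v]-\lambda[w,v]=0,$$

which is impossible. So $A$ is diagonalizable with $d$ distinct eigenvalues. The $d$ conditions $q(\lambda)=\bar\lambda$ determine $q$, independently of $p$.

(II) It now suffices to check (6) when $x$ and $y$ are eigenvectors. If they have the same eigenvalue $\lambda$, both sides equal $\lambda[x,y]$. Otherwise, let $p$ be the sum of $x$, $y$ and one eigenvector for each remaining eigenvalue. Then $d(p)=d$ and $V_d(p)$ is the span of these $d$ eigenvectors, so it contains $x$ and $y$, and (6) holds again. Hence $A^\dagger=q(A)$. □

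## 4. Remarks and conclusions

The necessity proof uses (2) only in Lemma 3, only with $j=0$, and only for starting vectors with $d(p)=d(A)$. It does not require $A$ to be nonsingular. The exceptional case $d(A)\le s$ has a simple explanation: $s+1$ vectors in a space of dimension at most $s$ are always dependent, so the dependence that Lemma 2 exploits carries no information.

Because every starting vector has $d(p)=d(A)$, we never need to know how the directions behave as the Krylov space loses dimension. This eliminates the continuity estimates of [4, Lemma 9] and the corresponding limiting argument in [1]. Because Lemma 4 works in dimension $d(A)$, the single identity (5) yields both the polynomial and the bound on its degree. The successive construction of eigenvectors and the separate degree calculation in parts (II) and (IV) of the proof in [4] are therefore not needed. Neither is the preliminary theory of normal matrices for definite forms [4, Lemma 3 through Lemma 8]. The minors in Lemma 2 are relatives of the wedge product used in [4], but they serve to compare coefficients rather than to pass to a limit.

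Symmetry of the form plays no part, so the same argument proves the inner product theorem of [3]. Complex starting vectors, on the other hand, are essential to the argument, since $c$ and $\bar c$ cannot be separated on the real line. Like the theorem in [4], our result concerns all starting vectors in $\mathbb C^N$ and recursions of the form given in § 2.

## 5. Summary

We have reproved the characterization of $OE(s,B)$ for complex matrices and arbitrary definite forms. Shifting the starting vector and separating $c$ from $\bar c$ shows that, when $d(A)>s$, the adjoint on each Krylov space of maximal dimension is a polynomial in $A$ of degree at most $s-2$. Interpolation at the eigenvalues shows that one polynomial serves for the whole space.

## REFERENCES

[1] V. FABER, J. LIESEN AND P. TICHÝ, *The Faber–Manteuffel theorem for linear operators*, SIAM J. Numer. Anal., 46 (2008), pp. 1323–1337.

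[2] ———, *On orthogonal reduction to Hessenberg form with small bandwidth*, Numer. Algorithms, 51 (2009), pp. 133–142.

[3] V. FABER AND T. A. MANTEUFFEL, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[4] ———, *Orthogonal error methods*, SIAM J. Numer. Anal., 24 (1987), pp. 170–187.

[5] F. R. GANTMACHER, *The Theory of Matrices*, Vol. 1, Chelsea, New York, 1977.

[6] J. LIESEN AND P. E. SAYLOR, *Orthogonal Hessenberg reduction and orthogonal Krylov subspace bases*, SIAM J. Numer. Anal., 42 (2005), pp. 2148–2158.

[7] J. LIESEN AND Z. STRAKOŠ, *On optimal short recurrences for generating orthogonal Krylov subspace bases*, SIAM Rev., 50 (2008), pp. 485–503.

[8] G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.
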